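# Limits of Representation for Unbounded Brutal Contraction and Severe Withdrawal

Claude

*Autonomous unpublished manuscript*

## Abstract

Garapa, Fermé and Reis characterized bounded brutal contractions, and the corresponding severe withdrawals, with the help of the postulates *upper bound* and *lower bound*. We study how far such representation theorems extend without these two postulates.

We give a belief base, in a supraclassical logic with continuum many sentences, on which the remaining postulates admit more operators than there are ensconcements. In classical propositional logic we give one such operator that is missed by every construction which uses finitely many ensconcements on the base and is invariant under automorphisms of the logic. In contrast, an invariant but non-effective construction from two ensconcements yields all those operators whose chain of outcomes contains no copy of the rationals.

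We also show that neither brutal nor ensconcement-based contraction is characterized by any set of first-order postulates about membership in, and consequences of, the base and its contractions. If quantification over subsets of the base is added, brutal contraction is characterizable over all languages of size at most $\kappa$ exactly when $\kappa<2^{\aleph_0}$. Logically equivalent sentences are identified throughout.

## Introduction

The logic of theory change describes the removal of a belief in two ways, by postulates and by constructions. Its representation theorems state that the two descriptions agree. In the AGM model (Alchourrón, Gärdenfors, and Makinson 1985) beliefs form a logically closed set, and a contraction can be computed from an entrenchment ordering of all sentences (Gärdenfors and Makinson 1988). *Severe withdrawal* (Rott 1991; Rott and Pagnucco 1999) makes a simpler use of that ordering: it keeps just the beliefs more entrenched than the one removed.

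Williams (1994) carried these ideas over to belief bases. An *ensconcement* orders only the explicit beliefs, and from it she defined an entrenchment, a *brutal contraction* and an *ensconcement-based contraction*. Garapa, Fermé, and Reis (2016; 2017) proved that the brutal contractions of bounded ensconcements are characterized by six simple postulates together with *upper bound* and *lower bound*. They obtained a matching theorem for severe withdrawals. Their characterization of arbitrary brutal contractions replaces the two bounds by a more involved postulate, *uniform behaviour*.

There are two natural ways of trying to improve these results. One is to keep only the six postulates and find a better construction. The other is to keep the construction and find a simple replacement for uniform behaviour. We determine limits for both.

1. *Constructions.* On a suitable uncountable base, no function of finitely many ensconcements produces all the operators that satisfy the six postulates (Theorem 7). In classical propositional logic the same holds for functions that respect the automorphisms of the logic (Theorem 9). For such functions the exact obstacle is a densely ordered set of outcomes (Theorem 10 and Corollary 11).
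2. *Postulates.* No set of first-order postulates, in the sense of Definition 12, characterizes either of Williams' contractions, even on one fixed base (Theorems 13 and 14). For brutal contraction, the set quantifiers that occur in the two bounds remove this limitation in languages smaller than the continuum, but not in all languages of that size (Theorem 15).

The closest work on these operators, besides the papers just cited, is the axiomatic study of ensconcement-based contraction by Fermé, Krevneris, and Reis (2008) and Fermé, Garapa, and Reis (2017). Mercado, Grimaldi, and Rodriguez (2023) report and repair a flaw in the original theorems linking ensconcement to entrenchment. Our proofs do not use those theorems.

Non-characterizability results for revision are due to Ben-Naim (2006) and to Turán and Yaggie (2014). From the latter we take the idea of formalizing postulates and applying Ehrenfeucht–Fraïssé games. Their result concerns finite sets of postulates and a class of partial orders designed for the purpose. Klumpp and Ribeiro (2024) use counting to limit finite representations of theories and contractions. We know of no earlier result that limits all constructions from ensconcements.

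The next section recalls the background. We then isolate the operators defined by the six postulates, and treat constructions and axiomatizations in turn. After the conclusions, an appendix gives the proofs.

## Background

### Formal preliminaries

The language $\mathcal L$ has the truth-functional connectives. Its consequence operator $Cn$ is Tarskian, supraclassical and compact, and satisfies deduction. We write $X\vdash\alpha$ for $\alpha\in Cn(X)$.

We identify logically equivalent sentences, which the orderings and contractions below do not distinguish. Thus $\mathcal L$ is a Boolean algebra with greatest element $\top$, and $Cn(X)$ is the filter generated by $X$. Every Boolean algebra arises in this way. Classical propositional logic with a countably infinite set of atoms is denoted by $\mathcal L_0$. Up to isomorphism, it is the only countably infinite atomless Boolean algebra.

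A *belief base* is a set $A\subseteq\mathcal L$. An *operator* on $A$ assigns a set of sentences $A-\alpha$ to each $\alpha\in\mathcal L$. These sets are its *outcomes*. A set $H\subseteq A$ is *closed* if $A\cap Cn(H)=H$.

We put $\mathfrak c=2^{\aleph_0}$ and use $\subset$ for strict inclusion. A linear order is *scattered* if $\mathbb Q$ does not embed in it. We work in ZFC.

### Severe withdrawal

An operator $\div$ on $K=Cn(A)$ is a *severe withdrawal* if it satisfies the following postulates (Rott and Pagnucco 1999). Extensionality is automatic under our convention.

**(÷1)** $K\div\alpha=Cn(K\div\alpha)$.

**(÷2)** $K\div\alpha\subseteq K$.

**(÷3)** If $\alpha\notin K$ or $\vdash\alpha$, then $K\subseteq K\div\alpha$.

**(÷4)** If $\nvdash\alpha$, then $\alpha\notin K\div\alpha$.

**(÷9)** If $\alpha\notin K\div\beta$, then $K\div\beta\subseteq K\div\alpha$.

Garapa, Fermé, and Reis tie the withdrawal to the base by:

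**(Base-reduction)** If $K\div\alpha\vdash\beta$, then $(K\div\alpha)\cap A\vdash\beta$.

### Ensconcement

An *ensconcement* on $A$ is a total preorder $\preceq$ that puts $\top$, if it belongs to $A$, strictly above all other members, and satisfies:

**(⪯1)** If $\beta\in A$ and $\nvdash\beta$, then $\{\gamma\in A:\beta\prec\gamma\}\nvdash\beta$.

Its equivalence classes are its *ranks*. It is *bounded* if every nonempty subset of $A$ has a least and a greatest member, that is, if there are finitely many ranks. The *proper cut* of $\alpha$ is
$$cut_\prec(\alpha)=\{\beta\in A:\{\gamma\in A:\beta\preceq\gamma\}\nvdash\alpha\}.$$

### Brutal and ensconcement-based contraction

Both contractions of Williams (1994) return $A$ on input $\top$. For $\alpha\neq\top$:

- *brutal contraction* returns $cut_\prec(\alpha)$;
- *ensconcement-based contraction* returns $\{\beta\in A:cut_\prec(\alpha)\vdash\alpha\vee\beta\}$.

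We call the following the *core postulates*.

**(Success)** If $\nvdash\alpha$, then $A-\alpha\nvdash\alpha$.

**(Inclusion)** $A-\alpha\subseteq A$.

**(Vacuity)** If $A\nvdash\alpha$, then $A\subseteq A-\alpha$.

**(Failure)** If $\vdash\alpha$, then $A-\alpha=A$.

**(Relative Closure)** $A\cap Cn(A-\alpha)\subseteq A-\alpha$.

**(Strong Inclusion)** If $A-\beta\nvdash\alpha$, then $A-\beta\subseteq A-\alpha$.

Three further postulates occur in the known characterizations.

**(Upper Bound)** If $\emptyset\ne X\subseteq A\setminus\{\top\}$, then $\{A-\alpha:\alpha\in X\}$ has a largest member.

**(Lower Bound)** If $\emptyset\ne X\subseteq A\setminus\{\top\}$, then $\{A-\alpha:\alpha\in X\}$ has a smallest member.

**(Uniform Behaviour)** If $\beta\in A$, $A\vdash\alpha$ and $A-\alpha=A-\beta$, then $(A-\beta)\cup\{\gamma\in A:A-\gamma=A-\beta\}\vdash\alpha$.

**Observation 1** (Garapa, Fermé, and Reis 2016; 2017).

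(a) An operator is a brutal contraction if and only if it satisfies the core postulates and uniform behaviour.

(b) An operator is the brutal contraction of a bounded ensconcement if and only if it satisfies the core postulates, upper bound and lower bound.

## Severe Base Contractions

We first name the class that results from deleting the two bounds in Observation 1(b).

**Definition 2.** A *severe base contraction* is an operator that satisfies the core postulates.

These operators have a simple description, which we shall use to build examples.

**Observation 3.** An operator on $A$ is a severe base contraction if and only if $A-\top=A$ and there is a chain $\mathcal H$ of closed sets, with $A\in\mathcal H$, such that for every $\alpha\ne\top$ the set $A-\alpha$ is the largest member of $\mathcal H$ not implying $\alpha$. In that case the set of outcomes is such a chain, so it determines the operator.

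By Observations 1(b) and 3, a severe base contraction satisfies both bounds exactly when it has finitely many outcomes. The next observation explains our terminology. The passage from $-$ to $\div$ is already in Garapa, Fermé, and Reis (2016).

**Observation 4.** The equations $Cn(A)\div\alpha=Cn(A-\alpha)$ and $A-\alpha=(Cn(A)\div\alpha)\cap A$ define mutually inverse bijections between the severe base contractions on $A$ and the severe withdrawals on $Cn(A)$ that satisfy base-reduction.

Consequently the results of the next section apply equally to severe withdrawals that satisfy base-reduction.

## Limits on Constructions from Ensconcements

### Arbitrary constructions

In order to exclude all constructions at once, we adopt a very liberal definition.

**Definition 5.** For finite $k\geq1$, a *$k$-ary construction* on $A$ is any function from $k$-tuples of ensconcements on $A$ to operators on $A$. It *covers* a class of operators if its range includes that class.

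It matters that the ensconcements are on $A$ itself. If one may order all of $Cn(A)$, every severe withdrawal can be represented (Rott and Pagnucco 1999), but the economy of a base is lost.

**Example 6.** Let $R$ be a set of positive reals containing all positive rationals. Take atoms $[x\le r]$ and $[x<r]$ for $r\in R$, logically related as statements about a real quantity $x$. Add a countably infinite set of unconstrained atoms. Put
$$a_r=[x\le r],\qquad A=\{a_r:r\in R\},$$
$$A_{>r}=\{a_s:s>r\},\qquad A_{\ge r}=\{a_s:s\ge r\}.$$
For every $S\subseteq R$ there is a severe base contraction $-_S$ on this consistent base such that
$$A-_S[x<r]=\begin{cases}A_{\ge r}&\text{if }r\in S,\\ A_{>r}&\text{if }r\notin S.\end{cases}\tag{1}$$

An agent who gives up "$x<r$" may or may not keep "$x\le r$". The core postulates let her decide this separately for each $r$. An ensconcement has little room to record these decisions, since logic already dictates the order of the $a_r$ up to ties.

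**Theorem 7.**

(a) For $R=(0,\infty)$, the base of Example 6 has $2^{\mathfrak c}$ severe base contractions and at most $\mathfrak c$ ensconcements. Hence no construction covers its severe base contractions.

(b) Let $\kappa$ be an infinite cardinal. There is a base, in a language with at most $\kappa$ sentences, whose severe base contractions are covered by no construction if and only if $2^\kappa>\mathfrak c$.

### Invariant constructions

By part (b), a covering construction always exists in a countable language. However, it may be an arbitrary coding of operators by ensconcements. We therefore impose the usual invariance test for logical notions (Tarski 1986). Related conditions on belief change are studied by Marquis and Schwind (2014).

**Definition 8.** A *symmetry* of $A$ is an automorphism $g$ of $\mathcal L$ with $g[A]=A$. It sends $\preceq$ to the ensconcement $g(\preceq)=\{(g\beta,g\gamma):\beta\preceq\gamma\}$. It sends $-$ to the operator $g(-)$ whose outcome on $g\alpha$ is $g[A-\alpha]$. A construction $F$ is *invariant* if
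$$F(g(\preceq_1),\dots,g(\preceq_k))=g(F(\preceq_1,\dots,\preceq_k))$$
for all symmetries $g$ and all ensconcements $\preceq_1,\dots,\preceq_k$.

Every construction defined from $Cn$, the connectives, the base and the ensconcements, without further parameters, is invariant. This includes those of Williams. The automorphisms of $\mathcal L_0$ are all the invertible substitutions, and not only the permutations of atoms.

**Theorem 9.** In $\mathcal L_0$ there is a consistent base with a severe base contraction that lies outside the range of every invariant construction, of any finite arity. One may take $-_S$ in Example 6, with $R$ the positive rationals and $S$ the positive dyadic rationals.

The outcomes of this operator contain a copy of $\mathbb Q$. The next theorem shows that no example can do without one.

**Theorem 10.** On every base there is an invariant binary construction whose values are severe base contractions and which covers all severe base contractions with a scattered chain of outcomes.

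This construction uses the axiom of choice and is not meant as a practical model. Together with Theorem 9, it says exactly how far boundedness can be relaxed by a hereditary condition on the order of the outcomes.

**Corollary 11.** Let $\mathcal O$ be a class of linear orders closed under isomorphisms and suborders. The following are equivalent.

(a) $\mathbb Q\notin\mathcal O$.

(b) On every base, some invariant binary construction covers the severe base contractions whose chain of outcomes is in $\mathcal O$.

(c) On every base in $\mathcal L_0$, some invariant construction of finite arity covers them.

Observation 1(b) treats the class of finite orders, for which brutal contraction itself is enough.

## Limits on Axiomatic Characterizations

We now keep Williams' constructions and ask what kind of postulate they require. Uniform behaviour differs from the other postulates above because it applies $Cn$ to a specially defined set, which need not be an outcome. The following definition sets that feature aside.

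**Definition 12.** An *elementary postulate* is a first-order sentence whose variables range over $\mathcal L$ and whose atomic formulas have the forms
$$\vdash\sigma,\qquad \sigma\in A,\qquad A\vdash\sigma,\qquad \sigma\in A-\tau,\qquad A-\tau\vdash\sigma,$$
where $\sigma$ and $\tau$ are Boolean terms. A *monadic postulate* may also quantify over subsets $X$ of $A$ and use atomic formulas $\sigma\in X$.

There is no limit on the number or alternation of quantifiers. The core postulates are elementary, and so are the usual conditions on conjunctions, such as conjunctive factoring. Upper bound and lower bound are monadic.

By Observation 1, uniform behaviour is redundant in the presence of the core postulates and both bounds. If lower bound is dropped, no set of elementary postulates can take its place.

**Theorem 13.** In $\mathcal L_0$ there is a consistent base with two severe base contractions such that:

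(a) both satisfy upper bound;

(b) they satisfy the same elementary postulates;

(c) exactly one of them is a brutal contraction.

Hence no finite or infinite set of elementary postulates characterizes the brutal contractions, even on this one base.

An extension of the same example settles the question for Williams' other operator.

**Theorem 14.** In $\mathcal L_0$ there is a consistent base with two operators that satisfy the same elementary postulates, exactly one of which is an ensconcement-based contraction.

For monadic postulates the answer depends on the size of the language.

**Theorem 15.** Let $\kappa$ be an infinite cardinal. Some set of monadic postulates characterizes the brutal contractions in all languages with at most $\kappa$ sentences if and only if $\kappa<\mathfrak c$. In that case one monadic postulate, added to the core postulates, suffices.

## Conclusions

Without boundedness, the core postulates describe more operators than brutal contraction produces. We have shown that this gap cannot in general be closed by another construction from finitely many ensconcements on the base. In classical propositional logic it cannot be closed by an invariant construction, and the exact obstacle is a copy of $\mathbb Q$ among the outcomes. Nor can it be closed by adding elementary postulates, or monadic ones once languages of size $\mathfrak c$ are admitted.

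We leave open whether one ensconcement suffices in Theorem 10. We also leave open whether Theorem 9 has an analogue when invariance is required only under permutations of the atoms of $\mathcal L_0$.

## Appendix: Proofs

### Previous Lemmas

Deleting $\top$ from a base induces bijections on its ensconcements and on its severe base contractions. These commute with symmetries and preserve the order type of the outcomes. We therefore assume $\top\notin A$ in Lemmas 16 and 18 and in the proofs of Theorems 7 and 10.

An *up-set* of $\preceq$ is a set $U\subseteq A$ such that $\beta\in U$ and $\beta\preceq\gamma$ imply $\gamma\in U$. The up-sets form a chain. For a family $P$ of subsets of $A$, write $\beta\preceq_P\gamma$ if every member of $P$ that contains $\beta$ also contains $\gamma$.

**Lemma 16.** If $P$ is a chain of closed sets, then $\preceq_P$ is an ensconcement and the members of $P$ are up-sets of it. Conversely, every up-set of an ensconcement is closed.

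*Proof.* Since $P$ is a chain, $\preceq_P$ is a total preorder, and the members of $P$ are up-sets by definition. The set $\{\gamma:\beta\prec_P\gamma\}$ is the union of the members of $P$ that omit $\beta$. None of them implies $\beta$, and $\beta\neq\top$. By compactness their union does not imply $\beta$.

Conversely, an up-set that omits $\beta$ is included in $\{\gamma:\beta\prec\gamma\}$, which does not imply $\beta$. ∎

The next lemma uses Hausdorff's condensation method (see Rosenstein 1982). We include a proof and claim no priority for it.

**Lemma 17.** Every scattered linear order has a subset that is preserved by no automorphism other than the identity.

*Proof.* Let $\sim_0$ be equality. Put $x\sim_{\eta+1}y$ if the interval between $x$ and $y$ meets finitely many $\sim_\eta$-classes, and take unions at limit ordinals. The classes are convex. By induction, whether $x\sim_\eta y$ depends only on the order type of the interval between them, so isomorphisms between convex subsets respect these relations. When the sequence stabilizes, no two classes are adjacent. Since the order is scattered, there is then at most one class.

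It suffices to prove, by induction on $\xi$, that every $\sim_\xi$-class $D$ has colourings $\chi^0,\chi^1:D\to\{0,1\}$ with this property:

(†) If $g$ is an automorphism of $D$ and $\chi^k\circ g=\chi^i$, then $i=k$ and $g$ is the identity.

Fix $x\in D$ and let $D_\eta$ be its $\sim_\eta$-class. For $\eta\le\xi$ we define colourings $\chi^0_\eta,\chi^1_\eta$ of $D_\eta$ that satisfy (†) and extend the earlier ones. Start with $\chi^i_0(x)=i$.

*Successor step.* The $\sim_\eta$-classes in $D_{\eta+1}$ are ordered like an interval of $\mathbb Z$. Extend $\chi^i_\eta$ by giving every other class isomorphic to $D_\eta$ a copy of $\chi^{1-i}_\eta$. Give each remaining class one of the colourings supplied by the induction hypothesis on $\xi$.

Suppose $\chi^k_{\eta+1}\circ g=\chi^i_{\eta+1}$. If $g[D_\eta]=D_\eta$, then $i=k$. Moreover $g$ then preserves every class with its colouring, so it is the identity. Otherwise $D_\eta$, $g[D_\eta]$ and $g^2[D_\eta]$ are three distinct isomorphic classes. Comparing the first with the second gives $i=1-k$. Comparing the second with the third gives $1-i=1-k$, a contradiction.

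*Limit step.* Take unions. An automorphism $g$ of $D_\eta$ sends $x$ into $D_\zeta$ for all sufficiently large $\zeta<\eta$, and so maps each such $D_\zeta$ onto itself. Applying (†) to these restrictions gives (†) for $D_\eta$. ∎

A *jump* of an ensconcement is an up-set $U$ such that $U$ has a least member and $A\setminus U$ has a greatest member.

**Lemma 18.** Let $\preceq$ be an ensconcement whose chain $\mathcal U$ of up-sets is infinite and scattered, and let $\mathcal J$ be its set of jumps. Then:

(a) $\preceq_{\mathcal J}$ equals $\preceq$, and the map $P\mapsto{\preceq_P}$ is injective on subsets of $\mathcal J$;

(b) an order automorphism of $\mathcal U$ that fixes every jump is the identity;

(c) $|\mathcal U|=|\mathcal J|$.

*Proof.* (a) The ranks embed in $\mathcal U$ with the order reversed, so they are scattered. If $\beta\prec\gamma$, the closed interval between their ranks therefore contains two adjacent ranks. Hence some jump contains $\gamma$ and omits $\beta$, which proves the first claim.

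For a jump $U$, let $\gamma$ be least in $U$ and $\beta$ greatest outside $U$. No other up-set contains $\gamma$ and omits $\beta$. Thus $U\in P$ if and only if $\gamma\not\preceq_P\beta$, which proves injectivity.

We also obtain:

(‡) If $U\subset V\subset W$ are up-sets, some jump lies strictly between $U$ and $W$.

Indeed, take $\beta\in W\setminus V$ and $\gamma\in V\setminus U$. Then $\beta\prec\gamma$, and a jump that separates them is as required.

(b) Suppose $g$ moves $U$. Replacing $g$ by its inverse if necessary, we have $U\subset gU\subset g^2U$. By (‡) there is a jump $J$ with $U\subset J\subset g^2U$. But then $g^2U\subset g^2J=J$, a contradiction.

(c) By (‡), $\lambda=|\mathcal J|$ is infinite. Call a subset of $\mathcal U$ *large* if it has more than $\lambda$ members, and *small* otherwise.

Let $[U,W]$ be a large interval. Remove from it all small intervals $[U,J]$ and $[J,W]$ with $J\in\mathcal J\cap[U,W]$. At most $\lambda$ members are removed, so the remainder is large. It is also convex, so by (‡) it contains a jump $J$. As $J$ was not removed, both $[U,J]$ and $[J,W]$ are large.

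If $\mathcal U=[\emptyset,A]$ were large, repeated splitting would give a set of jumps ordered like the dyadic rationals in $(0,1)$. This contradicts scatteredness. ∎

### Proofs

Below, $C$ is a fixed countably infinite atomless Boolean algebra, with bounds $0$ and $1$.

**Proof of Observation 3.**

*From chains to postulates.* The first five core postulates are immediate. If $A-\beta\nvdash\alpha$, then $\alpha\ne\top$ and $A-\beta$ is a member of $\mathcal H$ not implying $\alpha$. So $A-\beta\subseteq A-\alpha$.

*From postulates to chains.* The outcomes are closed, and $A-\top=A$. For $\alpha\neq\top$, success and strong inclusion say that $A-\alpha$ is the largest outcome not implying $\alpha$.

It remains to compare $A-\alpha$ and $A-\beta$ for $\alpha,\beta\ne\top$. Neither implies $\alpha\wedge\beta$, so both are included in $A-(\alpha\wedge\beta)$. That set fails to imply one of the conjuncts, say $\alpha$, so it is included in $A-\alpha$. Hence $A-\beta\subseteq A-\alpha$. ∎

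**Proof of Observation 4.**

Given $-$, the operator $\div$ satisfies (÷1) by definition and (÷2) by inclusion. It satisfies (÷3) by vacuity and failure, (÷4) by success, and (÷9) by strong inclusion. Since outcomes are closed, $Cn(A-\alpha)\cap A=A-\alpha$. This gives base-reduction and recovers $-$.

Given $\div$, postulate (÷1) and base-reduction yield $Cn(A-\alpha)=Cn(A)\div\alpha$. This recovers $\div$ and gives relative closure. Inclusion is trivial, and the other core postulates follow from (÷3), (÷4) and (÷9). ∎

**Verification of Example 6.**

Formally, a sentence is a function $\alpha:\mathbb R\to C$ that is constant on each component of $\mathbb R\setminus E$, for some finite $E\subseteq R$. Operations are pointwise, and $C$ represents the unconstrained atoms. The sentences $[x\le r]$ and $[x<r]$ are the indicator functions of the corresponding half-lines. This algebra is atomless and has cardinality $|R|$.

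Let $m(\alpha)=\inf\{t:\alpha(t)\neq1\}$, an element of $R\cup\{-\infty,+\infty\}$. Then $a_s\vdash\alpha$ if $s<m(\alpha)$, and $a_s\nvdash\alpha$ if $s>m(\alpha)$. Since $R$ is dense and has no endpoints,
$$A_{>r}\vdash\alpha\iff r<m(\alpha),\qquad A\vdash\alpha\iff m(\alpha)\ne-\infty.$$
Also, $A_{\ge r}$ is equivalent to $a_r$. It follows that
$$\mathcal H_S=\{A\}\cup\{A_{>r}:r\in R\}\cup\{A_{\ge r}:r\in S\}$$
is a chain of closed sets.

Let $\alpha\ne\top$ and $m=m(\alpha)$. If $m=-\infty$, then $A\nvdash\alpha$. Otherwise $m\in R$ and $A_{>m}\nvdash\alpha$, while every larger member of $\mathcal H_S$, except possibly $A_{\ge m}$, implies $\alpha$. In both cases there is a largest member not implying $\alpha$.

Observation 3 now defines $-_S$. Equation (1) holds because $m([x<r])=r$ and $a_r\nvdash[x<r]$. ∎

**Proof of Theorem 7.**

(a) Consider any $R$ as in Example 6. By (1), the $2^{|R|}$ operators $-_S$ are distinct. There are no more than $2^{|R|}$ operators in all.

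Let $\preceq$ be an ensconcement. If $r<s$, then $a_r\vdash a_s$, so (⪯1) forces $a_r\preceq a_s$. Hence $\preceq$ is determined by its ranks, which correspond to convex subsets of $R$.

Each rank with more than one member contains some $a_q$ with $q$ rational, so there are countably many such ranks. Each is the trace on $R$ of a real interval. Thus there are at most $\mathfrak c^{\aleph_0}=\mathfrak c$ ensconcements, and every construction has at most $\mathfrak c$ values. Taking $R=(0,\infty)$ proves (a).

(b) If $2^\kappa>\mathfrak c$, choose $R$ of cardinality $\min(\kappa,\mathfrak c)$. Then $2^{|R|}>\mathfrak c$ and the preceding argument applies.

Conversely, let $2^\kappa=\mathfrak c$ and $|\mathcal L|\le\kappa$. Any base $A$ has at most $\mathfrak c$ operators.

Case 1) Every severe base contraction on $A$ has finitely many outcomes. Then brutal contraction covers them, by Observation 1(b).

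Case 2) Some severe base contraction has infinitely many outcomes. These include a strictly monotone sequence $H_0,H_1,\dots$ of closed sets. For $n\ge1$, let $H^-\subset H_n\subset H^+$ be the neighbours of $H_n$ in the sequence. Choose $\gamma\in H_n\setminus H^-$ and $\beta\in H^+\setminus H_n$. For $P\subseteq\{H_1,H_2,\dots\}$ we have $H_n\in P$ if and only if $\gamma\not\preceq_P\beta$. By Lemma 16 there are therefore at least $\mathfrak c$ ensconcements, and some function maps them onto the severe base contractions. ∎

**Proof of Theorem 9.**

For the stated $R$ the language is countable and atomless, so we may identify it with $\mathcal L_0$. Let $\preceq_1,\dots,\preceq_k$ be any ensconcements on $A$. We find a symmetry that fixes all of them and moves $-_S$.

Consider nonempty open intervals with endpoints in $R$. Call such an interval $I$ *homogeneous* for $\preceq_i$ if the ranks of the $a_r$ with $r\in I\cap R$ are all equal or all distinct. Every $I$ has a homogeneous subinterval: if $a_r$ and $a_s$ have the same rank for some $r<s$ in $I$, take $(r,s)$, and otherwise take $I$. Homogeneity passes to subintervals. After $k$ steps we obtain an interval $I$ that is homogeneous for every $\preceq_i$.

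Choose $s\in I\cap S$ and $s'\in(I\cap R)\setminus S$. Let $h$ be the increasing bijection of $\mathbb R$ that is the identity outside $I$, sends $s$ to $s'$, and is affine between $s$ and each endpoint of $I$. Its coefficients are rational, so $h[R]=R$. Hence $g\alpha=\alpha\circ h^{-1}$ defines a symmetry, with $ga_r=a_{h(r)}$ and $g[x<r]=[x<h(r)]$.

We check that $g$ fixes $\preceq_i$.

Case 1) The ranks in $I$ are all equal. Then $g$ keeps every member of $A$ in its own rank.

Case 2) The ranks in $I$ are all distinct. Ranks are convex and $I$ is open, so each of these ranks is a singleton. If $r$ or $t$ lies in $I$, then $a_r\preceq_i a_t$ holds exactly when $r\le t$, and $h$ preserves this condition and the set $I$. All other pairs are fixed.

An invariant construction must therefore assign to this tuple an operator fixed by $g$. But by (1), $a_s\in A-_S[x<s]$ and $a_{s'}\notin A-_S[x<s']$. So $g$ does not fix $-_S$. ∎

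**Proof of Theorem 10.**

*Choice of codes.* Call an ensconcement *suitable* if its chain of up-sets is infinite and scattered. Choose a representative from each orbit of suitable ensconcements under the symmetries of $A$.

For a representative $\preceq$, let $\mathcal U$ and $\mathcal J$ be as in Lemma 18, with common cardinality $\lambda$. By Lemma 17, choose $P\subseteq\mathcal J$ preserved by no nontrivial order automorphism of $\mathcal J$. Replacing $P$ by its complement if necessary, assume $|\mathcal J\setminus P|=\lambda$. For $T\subseteq\mathcal J\setminus P$ put
$$\pi(T)=(\preceq_{P\cup T},\ \preceq_{\mathcal J\setminus T}).$$
By Lemma 16 this is a pair of ensconcements. By Lemma 18(a) the intersection of its two components is $\preceq$.

By Observation 3, at most $2^\lambda$ severe base contractions have all their outcomes in $\mathcal U$. There is at least one, the brutal contraction of $\preceq$. Choose a surjection $T\mapsto{-^T}$ onto them.

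*The construction.* For each representative, each $T$ and each symmetry $g$, put
$$F(g(\pi(T)))=g(-^T).$$
On all other pairs, let $F$ return the brutal contraction of the first component.

*$F$ is well defined.* It suffices to consider an equality $g(\pi(T))=\pi'(T')$, where $\pi'$ belongs to a representative $\preceq'$. Intersecting components gives $g(\preceq)={\preceq'}$. So the two representatives coincide, and $g$ induces order automorphisms of $\mathcal U$ and $\mathcal J$. By Lemma 18(a),
$$g[P\cup T]=P\cup T',\qquad g[\mathcal J\setminus T]=\mathcal J\setminus T'.$$
Intersecting these equalities gives $g[P]=P$. Hence $g$ fixes every jump and, by Lemma 18(b), every up-set. It follows that $T=T'$ and that $g(-^T)$ has the same outcomes as $-^T$. By Observation 3 these two operators are equal.

By its definition, $F$ is invariant and its values are severe base contractions.

*$F$ covers the required operators.* Let $-$ be a severe base contraction with a scattered chain $\mathcal H$ of outcomes.

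Case 1) $\mathcal H$ is finite. Then $-$ is the brutal contraction of a bounded ensconcement $\preceq$. This ensconcement is not suitable, so $F(\preceq,\preceq)={-}$.

Case 2) $\mathcal H$ is infinite. We claim that $\preceq_{\mathcal H}$ is suitable. Its up-sets include the members of $\mathcal H$, so there are infinitely many. If $U\subset V\subset W$ are up-sets, take $\beta\in W\setminus V$ and $\gamma\in V\setminus U$. Some member of $\mathcal H$ contains $\gamma$ and omits $\beta$, and so lies strictly between $U$ and $W$. A copy of $\mathbb Q$ among the up-sets would contain a copy of the lexicographic order $\mathbb Q\times\{0,1,2\}$, and would thus yield a copy of $\mathbb Q$ in $\mathcal H$. This proves the claim.

Write ${\preceq_{\mathcal H}}=g(\preceq)$ with $\preceq$ a representative. The outcomes of $g^{-1}(-)$ are up-sets of $\preceq$, so $g^{-1}(-)={-^T}$ for some $T$. Therefore $F(g(\pi(T)))={-}$. ∎

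**Proof of Corollary 11.**

If (a) holds, all members of $\mathcal O$ are scattered, and Theorem 10 gives (b). Clearly (b) implies (c). If $\mathbb Q\in\mathcal O$, then $\mathcal O$ contains every countable linear order. In particular it contains the chain of outcomes of the operator in Theorem 9, so (c) fails. ∎

**The example for Theorems 13–15.**

Take pairwise disjoint countably infinite sets $X_1,X_2,Y_1,Y_2$, with $Y_j=\{y_{j,0},y_{j,1},\dots\}$. Let $W$ be their union together with two further points $u,v$. Let $Z$ be a finite or countably infinite set disjoint from $W$.

A function is *almost constant* on a set if it is constant outside a finite subset of that set. We define two Boolean algebras, with pointwise operations.

- $\mathcal B^*_Z$ consists of the functions $W\cup Z\to C$ that are almost constant on $X_1\cup Y_1$ and on $X_2\cup Y_2$.
- $\mathcal B_Z$ consists of those that are also almost constant on $Z$.

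The algebra $\mathcal B_Z$ is countable and atomless, hence isomorphic to $\mathcal L_0$. For finite $Z$ the two algebras coincide. For infinite $Z$ we have $|\mathcal B^*_Z|=\mathfrak c$. What follows applies to either algebra.

Write $\overline E$ for the function that is $0$ on $E$ and $1$ elsewhere. Let $e_u,e_v$ be the indicator functions of $\{u\},\{v\}$. Put $Q_1=X_1$ and $Q_2=X_2\cup Z$, and define
$$b_x=\overline{\{x\}},\qquad c_{j,n}=\overline{Q_j\cup\{y_{j,m}:m\ge n\}},$$
$$T_j=\{b_x:x\in Q_j\},\qquad H_{j,n}=T_j\cup\{c_{j,m}:m\ge n\},\qquad A=H_{1,0}\cup H_{2,0}.$$

The set $H_{j,n}$ is equivalent to $c_{j,n}$. The base $A$ is equivalent to $c_{1,0}\wedge c_{2,0}=e_u\vee e_v$, so it is consistent. Comparing zero sets shows that
$$\mathcal H_j:\quad A\supset H_{j,0}\supset H_{j,1}\supset\dots\supset\emptyset$$
is a chain of closed sets. Every nonempty subfamily has a largest member, and $\emptyset$ implies only $\top$. By Observation 3, $\mathcal H_j$ defines a severe base contraction $-_j$, and this operator satisfies upper bound.

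Let $\mathfrak M_j(Z)$ be the structure on $\mathcal B_Z$ that interprets the atomic formulas of Definition 12 for $A$ and $-_j$, with additional constants for $e_u$ and $e_v$. Define $\mathfrak M^*_j(Z)$ on $\mathcal B^*_Z$ in the same way.

**Lemma 19.** Let $Z$ be infinite. Then $\mathfrak M_1(Z)$ and $\mathfrak M_2(Z)$ satisfy the same elementary postulates, and $\mathfrak M^*_1(Z)$ and $\mathfrak M^*_2(Z)$ satisfy the same monadic postulates. Both statements allow the constants $e_u,e_v$.

*Proof.* For finite $Z'$, the algebra consists of the functions almost constant on $Q_1\cup Y_1$ and on $Q_2\cup Y_2$. Take a permutation of $W\cup Z'$ that exchanges $Q_1$ with $Q_2$, exchanges each $y_{1,n}$ with $y_{2,n}$, and fixes $u,v$. It induces an isomorphism $\mathfrak M_1(Z')\cong\mathfrak M_2(Z')$.

It therefore suffices to find, for each $r$, a finite $Z'$ such that, for $j=1,2$, Duplicator wins the following $r$-round Ehrenfeucht–Fraïssé games (see Ebbinghaus and Flum 1995):

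- the game on $\mathfrak M_j(Z)$ and $\mathfrak M_j(Z')$, in which the moves are sentences;
- the game on $\mathfrak M^*_j(Z)$ and $\mathfrak M_j(Z')$, in which the moves are sentences or subsets of the base.

*The invariant.* Suppose sentences $f_1,\dots,f_p$ and sets $U_1,\dots,U_q$ have been chosen on one side. The *type* of a point $z$ of $Z$, or of $Z'$, records which Boolean terms take the value $1$ at $(f_1(z),\dots,f_p(z))$ and which $U_i$ contain $b_z$. Let $N$ be a finite bound on the number of possible types at any stage, and let $|Z'|=2N^r$.

With $m$ rounds left, Duplicator maintains two conditions.

(i) Corresponding sentences agree on $W$. Corresponding sets agree on every $c_{i,n}$ and on every $b_x$ with $x\in X_1\cup X_2$.

(ii) Each type has equally many points in $Z$ and $Z'$, or has at least $2N^m$ points in both.

Both conditions hold at the start.

*The reply.* Duplicator secures (i) by copying. She is free to give each point of $Z$ or $Z'$ any possible extension of its old type. For set moves this is clear, and for sentence moves it holds because $C$ is atomless. She treats each old type separately.

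If that type has equally many points on both sides, she copies Spoiler's new types along a bijection.

Otherwise it has at least $2N^m$ points on both sides. Some extension $t^*$ then has at least $2N^{m-1}$ points on Spoiler's side. To each other extension, with $\ell$ points on his side, she assigns $\min(\ell,2N^{m-1})$ points. She assigns all remaining points to $t^*$. There are at least
$$2N^m-(N-1)\,2N^{m-1}=2N^{m-1}$$
of these, so (ii) holds for $m-1$.

In the first game, a reply in $\mathcal B_Z$ must be almost constant on $Z$. The earlier sentences have one common tuple of values at all but finitely many points of $Z$. Their type falls under the second case, because $Z'$ is finite. So all but finitely many of these points are assigned $t^*$, and she can give them the same value.

*The final position.* Let $\sigma,\sigma'$ be the values of a term on the two sides. They agree on $W$. The constants vanish outside $W$, so the type of a point tells whether the term is $0$, $1$ or neither there. By (ii), each of these three cases occurs equally often on the two sides, or at least twice on both. Consequently:

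- $\sigma$ equals $\top$, a given $c_{i,n}$, or a given $b_x$ with $x\in X_1\cup X_2$, exactly when $\sigma'$ does;
- $\sigma=b_z$ for some $z\in Z$ exactly when $\sigma'=b_{z'}$ for some $z'\in Z'$, and then $z$ and $z'$ have the same type;
- a member of $\mathcal H_j$ implies $\sigma$ exactly when the corresponding member implies $\sigma'$.

The first and third facts show that contractions by corresponding terms are corresponding members of the chains. The three facts together with (i) then give agreement on every atomic formula, including $\sigma\in U_i$. ∎

From now on $Z$ is infinite.

**Proof of Theorem 13.**

We use $-_1$ and $-_2$ in $\mathcal B_Z$. Part (a) was noted above, and (b) follows from Lemma 19. The following proof of (c) is valid in both $\mathcal B_Z$ and $\mathcal B^*_Z$.

*The operator $-_1$ is brutal.* The ranks of the ensconcement $\preceq_{\mathcal H_1}$, in increasing order, are
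$$H_{2,0},\ \{c_{1,0}\},\ \{c_{1,1}\},\ \dots,\ T_1.$$
So $cut_\prec(\alpha)$ is the union of those sets among $A,H_{1,0},H_{1,1},\dots,T_1$ that do not imply $\alpha$.

Let $\alpha\ne\top$. If some $H_{1,n}$ does not imply $\alpha$, this union is $A-_1\alpha$. Otherwise $\alpha$ is $1$ everywhere outside $X_1$, and in particular on the infinite set $Y_1$. Being almost constant on $X_1\cup Y_1$, it is $1$ at all but finitely many points of $X_1$. Thus $T_1\vdash\alpha$, and $cut_\prec(\alpha)=\emptyset=A-_1\alpha$.

*The operator $-_2$ is not brutal.* Fix $z\in Z$. Every $H_{2,n}$ implies $\overline Z$, so $A-_2\overline Z=\emptyset$. Every $\gamma\in A\setminus T_2$ vanishes at some point outside $Q_2$, so $H_{2,n}\nvdash\gamma$ for large $n$. Hence
$$b_z\notin A-_2\overline Z,\qquad b_z\in A-_2(b_z\wedge\gamma)\ \text{ for all }\gamma\in A\setminus T_2.\tag{2}$$

Suppose $-_2$ is the brutal contraction of some ensconcement $\preceq$. We use only the following consequence, for $\alpha\neq\top$:
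$$\beta\in cut_\prec(\alpha)\ \Longrightarrow\ \beta\in A-_2\alpha\ \Longrightarrow\ cut_\prec(\alpha)\vdash\alpha\vee\beta.\tag{3}$$

By (2) and (3), $b_z\notin cut_\prec(\overline Z)$, so $\{\gamma:b_z\preceq\gamma\}\vdash\overline Z$. Since $Z$ is infinite, no finite subset of $T_2$ implies $\overline Z$. Hence $b_z\preceq\gamma$ for some $\gamma\notin T_2$.

For this $\gamma$ we have $cut_\prec(b_z\wedge\gamma)\subseteq\{\delta:b_z\prec\delta\}$. By (2) and (3), this cut implies $(b_z\wedge\gamma)\vee b_z=b_z$. That contradicts (⪯1). ∎

**Proof of Theorem 14.**

In $\mathcal B_Z$ put
$$M=\{\varphi:\varphi(u)=1,\ \varphi(v)=0\},\qquad A^+=A\cup M.$$
The base $A^+$ is equivalent to its member $e_u$, so it is consistent. Let $A^+\ominus_j\alpha=A^+$ if $\alpha=\top$ or $\alpha(u)\neq1$. Otherwise let
$$A^+\ominus_j\alpha=\{\beta\in A^+:A-_j\alpha\vdash\alpha\vee\beta\}.$$

*The operator $\ominus_1$ is ensconcement-based.* Every consequence of $A$ is $1$ at $v$. So $\{A^+\}\cup\mathcal H_1$ is a chain of closed subsets of $A^+$. Its ensconcement is $\preceq_{\mathcal H_1}$ with $M$ added as a lowest rank. For $\alpha\ne\top$, the proper cut is $A^+$ if $\alpha(u)\ne1$. Otherwise it is $A-_1\alpha$, by the previous proof. The resulting ensconcement-based contraction is $\ominus_1$.

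*The operator $\ominus_2$ is not ensconcement-based.* Statement (2) holds for $A^+$ and $\ominus_2$. Its first half holds because $A-_2\overline Z=\emptyset$ and $\overline Z\vee b_z=b_z\ne\top$. Its second half holds as before, because members of $M$ vanish at $v\notin Q_2$ and $A-_2\alpha\subseteq A^+\ominus_2\alpha$. Every ensconcement-based contraction satisfies (3), so the same contradiction follows.

*The two operators satisfy the same elementary postulates.* We first show that every outcome of $\ominus_j$ is equivalent to a conjunction of one or two of its members. This is true of $A^+$, so let $\alpha\neq\top$ and $\alpha(u)=1$.

The set $A-_j\alpha$ is equivalent to a sentence $h$, namely $e_u\vee e_v$, some $c_{j,n}$, or $\top$. With $d=h\wedge\neg\alpha$, the outcome is $\{\beta\in A^+:d\vdash\beta\}$.

Case 1) $\alpha(v)=1$. Then $d\vee e_u\in M$. This sentence belongs to the outcome and implies all its members.

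Case 2) $\alpha(v)\ne1$. Then $A\nvdash\alpha$, so $h=e_u\vee e_v$, and $d$ is nonzero exactly at $v$. The outcome is $A$, which is equivalent to $c_{1,0}\wedge c_{2,0}$.

Therefore $A^+\ominus_j\tau\vdash\sigma$ holds exactly when $\gamma\wedge\delta\vdash\sigma$ for some $\gamma,\delta\in A^+\ominus_j\tau$. The conditions $\varphi(u)=1$ and $\varphi(v)=0$ say that $\vdash e_u\to\varphi$ and $\vdash e_v\to\neg\varphi$. So every atomic formula about $A^+$ and $\ominus_j$ has a first-order definition in $\mathfrak M_j(Z)$, and the definition does not depend on $j$. Lemma 19 completes the proof. ∎

**Proof of Theorem 15.**

Suppose $\kappa\ge\mathfrak c$. In $\mathcal B^*_Z$ the operators $-_1$ and $-_2$ satisfy the same monadic postulates, by Lemma 19. Only the first is brutal, by the proof of Theorem 13. Hence no characterization exists.

Suppose $|\mathcal L|\le\kappa<\mathfrak c$, and let $A$ be any base. Call $Y\subseteq A$ *separable* if each subset of $Y$ has the form $\{\gamma\in Y:\delta\vdash\gamma\}$ for some $\delta\in\mathcal L$. This is a monadic condition. It implies $2^{|Y|}\le|\mathcal L|<\mathfrak c$, so $Y$ is finite.

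We claim that, for $X\subseteq A$, the statement $X\vdash\alpha$ is equivalent to the following monadic condition:

> There is a separable $Y\subseteq X$ such that every sentence implying all members of $Y$ implies $\alpha$.

If such a $Y$ exists, it is finite, and $\bigwedge Y$ implies $\alpha$. Conversely, if $X\vdash\alpha$, take a minimal finite $Y\subseteq X$ with $Y\vdash\alpha$. For $Y'\subseteq Y$, minimality ensures that $\bigwedge Y'$ implies no member of $Y\setminus Y'$. So $Y$ is separable, and the claim follows.

Membership in $X=(A-\beta)\cup\{\gamma\in A:A-\gamma=A-\beta\}$ is expressed by an elementary formula, and $X\subseteq A$ by inclusion. By the claim, uniform behaviour is equivalent, given inclusion, to one monadic postulate in all these languages. Observation 1(a) gives the characterization. ∎
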